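# Multi-label Multiple Kernel Learning via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ji, Sun, Jin, and Ye that multi-label multiple kernel learning (MKL) reduces to a semi-infinite linear program (SILP). We write the quadratic function in the SILP constraints, up to a constant, as the squared norm of a matrix. The embedding objective is then the squared norm of an orthogonal projection of the same matrix. Bessel's inequality compares the two, and Gram–Schmidt orthogonalization makes them equal. The proof uses no eigenvalues, pseudo-inverses, matrix inversion identities, or Lagrange multipliers, and it treats singular and nonsingular kernel matrices alike.

## 1 Introduction

Multiple kernel learning selects a kernel from the combinations of a given set of candidates [1], and semi-infinite linear programming is a standard way to carry out this selection at scale [2]. Convex formulations for discriminant analysis were obtained in [3] for two classes and in [4] for several classes. Ji, Sun, Jin, and Ye [5] considered multi-label data, which they embed using the spectrum of a hypergraph. Their Theorem 2.1, for whose proof they refer to [6], states that the best kernel for this embedding is found by an SILP. Their smoothed formulation and its solver are built on this theorem, and an SILP for more general ratio-trace problems was later given in [7]. The standard derivation of such results solves a generalized eigenvalue problem, rewrites its value using a matrix inverse, and then removes the inverse by a second optimization.

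In this paper, we prove the theorem by comparing the embedding problem with the SILP directly. Both are expressed through a single matrix, and one application of Bessel's inequality certifies the optimal embedding and the tightest SILP constraint at the same time.

The ingredients are classical. Absorbing a regularization term into extra rows of a matrix is the data augmentation device of ridge regression [8], and the underlying geometry is that of minimum norm problems [9]. It is also known that embeddings of this type can be recovered from least squares or ridge regression [10, 11, 12, 13]. Our contribution is the matrix $V(Z)$ in Eq. (6) and the resulting proof.

## 2 Multi-label Kernel Learning

We recall the two optimization problems of [5] and state the theorem that connects them. Throughout, $\|\cdot\|$ denotes the Frobenius norm.

### 2.1 The Spectral Embedding

For $n$ data points with $k$ labels, the hypergraph enters only through a matrix $C=HH^T$, where $H=[h_1,\cdots,h_k]\in\mathbb{R}^{n\times k}$. We allow $H$ to be arbitrary. A kernel matrix is a Gram matrix $K=\Phi^T\Phi\in\mathbb{R}^{n\times n}$. Since $n$ feature vectors span a finite-dimensional space, $\Phi$ may be taken to have finitely many rows. Given $\lambda>0$, the embedding problem is

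$$
F(K)=\max_B\ \operatorname{tr}\left(B^TKCKB\right)\quad\text{subject to}\quad B^T(K^2+\lambda K)B=I. \tag{1}
$$

In [5] the matrix $B$ has $k$ columns, which is feasible exactly when $\operatorname{rank}(K)\ge k$. We give it $d=\min\{k,\operatorname{rank}(K)\}$ columns. Thus Eq. (1) is the problem of [5] whenever that problem is feasible, and it remains meaningful for kernels of smaller rank. Section 4 covers the alternative of discarding those kernels.

### 2.2 The Semi-infinite Linear Program

Let $K_1,\cdots,K_p$ be kernel matrices of unit trace. Let $\Delta=\{\theta\in\mathbb{R}^p:\theta\ge0,\ \sum_j\theta_j=1\}$ and $K_\theta=\sum_j\theta_jK_j$. For $Z=[z_1,\cdots,z_k]\in\mathbb{R}^{n\times k}$, define

$$
S_j(Z)=\sum_{i=1}^k\left(\frac14z_i^Tz_i+\frac1{4\lambda}z_i^TK_jz_i-z_i^Th_i\right). \tag{2}
$$

The result to be proved, together with the relation between the optimal values, is the following theorem:

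**Theorem 2.1** ([5, 6]). *The weights $\theta\in\Delta$ that maximize $F(K_\theta)$ are exactly the optimal weights of the SILP*

$$
\max_{\theta\in\Delta,\ \gamma\in\mathbb{R}}\ \gamma\quad\text{subject to}\quad\sum_{j=1}^p\theta_jS_j(Z)\ge\gamma\ \text{ for all }Z\in\mathbb{R}^{n\times k}. \tag{3}
$$

*Such weights exist, and the optimal value $\gamma^*$ of the SILP satisfies*

$$
\max_{\theta\in\Delta}F(K_\theta)=\|H\|^2+\gamma^*. \tag{4}
$$

## 3 Proving the Theorem Using Bessel's Inequality

If $U^TU=I$, then expanding the square gives $\|V-UU^TV\|^2=\|V\|^2-\|U^TV\|^2$. Hence $\|U^TV\|^2\le\|V\|^2$, with equality when the columns of $V$ lie in the range of $U$. This is Bessel's inequality, and it yields the following lemma:

**Lemma 3.1.** *For every $\theta\in\Delta$,*

$$
F(K_\theta)=\|H\|^2+\min_Z\sum_{j=1}^p\theta_jS_j(Z), \tag{5}
$$

*where both the minimum here and the maximum in Eq. (1) are attained.*

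*Proof.* Write $K=K_\theta=\Phi^T\Phi$ and define

$$
J=\begin{bmatrix}K\\ \sqrt\lambda\,\Phi\end{bmatrix},\qquad V(Z)=\begin{bmatrix}H-Z/2\\ \Phi Z/(2\sqrt\lambda)\end{bmatrix}. \tag{6}
$$

Multiplying out the blocks, and using $\sum_j\theta_j=1$ in the last identity, we obtain

$$
J^TJ=K^2+\lambda K,\qquad J^TV(Z)=KH,\qquad \|V(Z)\|^2=\|H\|^2+\sum_{j=1}^p\theta_jS_j(Z). \tag{7}
$$

By the first identity, $B$ is feasible exactly when $JB$ has orthonormal columns. By the second identity and Bessel's inequality, every feasible $B$ and every $Z$ satisfy

$$
\operatorname{tr}\left(B^TKCKB\right)=\|B^TKH\|^2=\|(JB)^TV(Z)\|^2\le\|V(Z)\|^2. \tag{8}
$$

It remains to find one pair $(B,Z)$ that gives equality. Since $K+\lambda I$ is positive definite, we can solve $(K+\lambda I)M=H$. Take $Z=2\lambda M$. Then $H-Z/2=KM$, so

$$
V(Z)=JM.
$$

The $k$ columns of $V(Z)$ therefore lie in the range of $J$, whose dimension is $\operatorname{rank}(J^TJ)=\operatorname{rank}(K(K+\lambda I))=\operatorname{rank}(K)$. Apply Gram–Schmidt to these columns, dropping dependent ones and adding further vectors from the range of $J$ if needed. This gives $d=\min\{k,\operatorname{rank}(K)\}$ orthonormal vectors in the range of $J$ whose span contains the columns of $V(Z)$. Write them as the columns of $JB$. Then $B$ is feasible and Eq. (8) is an equality.

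Hence $F(K)=\min_Z\|V(Z)\|^2$, which is Eq. (5) by the third identity in Eq. (7). □

*Proof of Theorem 2.1.* For fixed $\theta$, the largest $\gamma$ allowed in Eq. (3) is

$$
g(\theta)=\min_Z\sum_{j=1}^p\theta_jS_j(Z).
$$

By Lemma 3.1, $F(K_\theta)=\|H\|^2+g(\theta)$. The two problems thus have the same optimal weights, and their values differ by $\|H\|^2$. As a minimum of linear functions, $g$ is upper semicontinuous, so it attains its maximum on the compact set $\Delta$. □

## 4 The Rank-deficient Case

The proof of Theorem 2.1 is complete. We now check that nothing is lost by our convention on the number of columns of $B$. Suppose that $B$ must have exactly $k$ columns, so that only the weights in

$$
\Delta_k=\{\theta\in\Delta:\operatorname{rank}(K_\theta)\ge k\}
$$

are admissible. If every $K_j$ has rank at least $k$, then $\Delta_k=\Delta$ and nothing changes. The general case is covered by the following lemma:

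**Lemma 4.1.** *If $\Delta_k$ is nonempty, then $\sup_{\theta\in\Delta_k}F(K_\theta)=\|H\|^2+\gamma^*$. Consequently, the maximizers over $\Delta_k$ are exactly the optimal SILP weights that lie in $\Delta_k$.*

*Proof.* Take $\theta^0\in\Delta_k$ and optimal SILP weights $\theta^*$. For $0<t\le1$, the point $\theta=(1-t)\theta^*+t\theta^0$ lies in $\Delta_k$, because $K_\theta\succeq tK_{\theta^0}$. The definition of $g$ gives

$$
\gamma^*\ge g(\theta)\ge(1-t)\gamma^*+t\,g(\theta^0).
$$

Let $t\to0$ and apply Lemma 3.1. □

Under this stricter convention an optimal kernel need not exist, so the qualification in Lemma 4.1 is necessary. For example, take $n=k=2$, $\lambda=1$, $H=\operatorname{diag}(1,1/2)$, $K_1=\operatorname{diag}(1,0)$, and $K_2=\operatorname{diag}(0,1)$. For $\theta=(t,1-t)$, the proof of Lemma 3.1 gives

$$
F(K_\theta)=\|JM\|^2=\frac{t}{1+t}+\frac{1-t}{4(2-t)}.
$$

This is strictly increasing on $[0,1]$, whereas $\Delta_k$ corresponds to $0<t<1$.

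## 5 Comparison with the Spectral Derivation

The proof in [6] and the supplementary proof of [7] were not available to us. We therefore compare with the standard route in this line of work [3, 4], which we reconstruct here in condensed form.

**The Spectral Derivation** With $^+$ denoting the pseudo-inverse, this route consists of three equalities for $K=K_\theta$:

$$
\begin{aligned}
F(K)&=\operatorname{tr}\left((K^2+\lambda K)^+KCK\right)\\
&=\|H\|^2-\operatorname{tr}\left(H^T(I+K/\lambda)^{-1}H\right)\\
&=\|H\|^2+g(\theta).
\end{aligned} \tag{9}
$$

Each needs its own argument:

1. The first reduces a possibly singular generalized eigenvalue problem to an ordinary one. It then identifies the maximal trace with the sum of the leading eigenvalues and uses $\operatorname{rank}(C)\le k$ to discard the rest.
2. The second needs the identity $K(K^2+\lambda K)^+K=I-(I+K/\lambda)^{-1}$, or the Sherman–Morrison–Woodbury formula if one works in the feature space.
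3. The third solves a further optimization problem, by Lagrangian duality for regularized least squares or by completing the square.

**Bessel's Inequality versus the Spectral Derivation** Neither intermediate quantity in Eq. (9) occurs in our proof. The three arguments are replaced by the single inequality in Eq. (8) and its equality case, and the only calculations are products of two-block matrices. The proof also explains the form of the functions $S_j$. The embedding objective depends on $V(Z)$ only through $J^TV(Z)=KH$. Varying $Z$ moves $V(Z)$ orthogonally to the range of $J$, and minimizing over $Z$ removes the component that no embedding can capture. The constraints are linear in $\theta$ because $\|V(Z)\|^2$ involves $\Phi$ only through one factor $\Phi^T\Phi$.

## 6 Conclusions and Future Work

We have derived the SILP formulation of multi-label MKL from Bessel's inequality and Gram–Schmidt orthogonalization, with no invertibility assumption on the kernels and no rank assumption on $H$. The same argument constructs an optimal embedding. The smoothing and convergence analysis in [5] takes this SILP as its starting point and is not revisited here.

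Equality in Eq. (8) requires enough embedding dimensions to contain the columns of $JM$. With fewer dimensions, the inequality still holds and the SILP gives an upper bound. It would be useful to know how well the SILP weights perform in that regime.
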